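# Generalization Can Break Exploitability Descent, and a Logarithmic Barrier Repairs It for Overparameterized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploitability descent (ED) trains a policy against best responses in two-player zero-sum games with imperfect information. Its guarantees are tabular, but its purpose is to train neural networks. We study what happens when parameters are shared.

For softmax policies with full-rank linear features, ED with counterfactual values is locally convergent in every game with a unique, fully mixed optimal policy if and only if the features never couple information states with different own action histories. Otherwise there is a game in which small steps keep ED's exploitability bounded away from zero, from every non-optimal initialization. Every update that is linear in the values and chosen without knowledge of the features fails in some game.

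We then prove that one extra loss term, a logarithmic barrier on action sequences, restores global convergence. For a smooth network with bounded Jacobian and a tangent kernel bounded below, the last iterate has expected exploitability $\epsilon$ after $\tilde O(\epsilon^{-4})$ updates. The constants are polynomial in the size of the player's decision tree and the conditioning of the network. Each update uses one sampled episode and a sufficiently accurate best response. The guarantee extends, with high probability, to polynomially wide two-layer ReLU networks.

## 1 Introduction

Solvers for imperfect information games usually keep a table with one entry per information state. Counterfactual regret minimization (CFR) [Zinkevich et al., 2007] is the standard example, and its guarantee concerns an average of policies. Large games call for a network in place of the table, and an average of networks is awkward to maintain.

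Exploitability descent [Lockhart et al., 2019], building on CFR-BR [Johanson et al., 2012], avoids the average. It computes a best response to the current policy and takes a gradient step against it. Its authors proved best-iterate convergence for projected tabular updates with counterfactual values. They also observed that a network sometimes beat the table, and suggested generalization between states as the cause. They gave no guarantee for the network.

Later theory has largely stayed with tables. Regularized methods work well with networks [Perolat et al., 2022; Sokota et al., 2023], but their guarantees concern explicitly represented strategies. The policy gradient theorems of Liu et al. [2025] and Kalogiannis and Farina [2025] are tabular. Bounds for regression-based CFR [Waugh et al., 2015; Brown et al., 2019] assume small regression errors and apply to the average policy.

In this paper, we ask whether backpropagation against a worst-case opponent is sound when updating one state also changes others. The answer has two parts.

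1. **Unregularized updates are not sound.** We give a criterion for local convergence in terms of the network's tangent kernel (Theorem 1). ED violates it whenever the kernel couples states with different own histories, as wide ReLU networks do (Corollaries 1 and 2). No fixed linear reweighting of the values helps (Theorem 2). The failure can be almost total (Theorem 3). With shared parameters and weight decay, finding a fixed point is PPAD-hard (Theorem 4).
2. **A barrier makes them sound** for well-conditioned overparameterized networks (Theorem 5 and Corollaries 3 and 4). To our knowledge, this is the first polynomial, global, last-iterate guarantee for a neural policy trained by backpropagation in general two-player zero-sum games with perfect recall.

Our negative results have single-agent precedents. Incorrect state weights can destroy the gradient property of policy gradient [Imani et al., 2018; Nota and Thomas, 2020], and softmax policy gradient can fail with linear features despite realizability [Mei et al., 2023]. We characterize the kernels that are safe for ED, allowing models that represent every fully mixed policy.

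The positive result builds on the log-barrier analysis of Agarwal et al. [2021], whose bound needs an exploratory start distribution. A game tree has none, so we put the barrier on sequences, as Lee et al. [2020] do for occupancy measures. We also use hidden convexity [Zhang et al., 2020; Fatkhullin et al., 2023], which has been studied for neural min-max problems [Patel and Vlatakis-Gkaragkounis, 2025]. The obstacle here is that the map from logits to sequence probabilities degenerates near deterministic policies.

## 2 Background and Terminology

We consider finite two-player constant-sum games with perfect recall. We follow one player, the **learner**, whose payoffs lie in $[0,1]$. Each of its information states $s\in\mathcal S$ has at least two actions.

A **sequence** is a pair $\sigma=(s,a)$. Let $\Sigma$ be the set of sequences and $d=|\Sigma|$. The **parent** $\mathrm{pa}(s)$ is the learner's last sequence before $s$, or $\emptyset$ if there is none. These data form the learner's **decision tree**, whose depth we denote by $H$.

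The **sequence form** of a policy $\pi$ is given by $x_\emptyset=1$ and $x_{sa}=x_{\mathrm{pa}(s)}\pi(a|s)$. Sequence forms make up a polytope $X$. The value $v(\pi,b)$ against an opponent strategy $b$ is affine in $x$. With $v^*$ the value of the game, the **exploitability** of $\pi$ is

$$\mathcal E(\pi)=v^*-\min_b v(\pi,b).$$

NashConv is the sum of the two players' exploitabilities. The **error** of a response $b$ is $v(\pi,b)-\min_{b'}v(\pi,b')$.

### 2.1 Networks and Kernels

A network outputs logits $z(\theta)\in\mathbb R^\Sigma$, and $\pi(\cdot|s)$ is their softmax at $s$. Centering the logits changes nothing, so we take them in

$$Z=\{z:\textstyle\sum_a z_{sa}=0\text{ for all }s\}.$$

The map $z\mapsto x$ is a diffeomorphism from $Z$ onto the relative interior of $X$.

Let $J(\theta)$ be the Jacobian of $z$. The **tangent kernel** is the operator $K=JJ^\top$ on $Z$ [Jacot et al., 2018]. Its block $K_{ss'}$ describes how an update at $s'$ moves the policy at $s$. A table has $K=I$, and a linear model has constant $K$. Norms are Euclidean or operator norms unless marked otherwise.

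Our example of a nonlinear model is the **two-layer ReLU network**, with logits (before centering)

$$N^{-1/2}\sum_{j=1}^N u_{aj}\max(0,\langle w_j,\phi_s\rangle).$$

The inputs $\phi_s$ are distinct nonnegative unit vectors, and $a$ is an action label. Initially $u_{aj}$ is a uniform sign and $w_j\sim\mathcal N(0,I)$, all independently. Both layers are trained.

Before centering, the expected initial kernel is $\mathbb 1_{a=a'}\,k(s,s')$, where

$$k(s,s')=\frac{\sin\vartheta+2(\pi-\vartheta)\cos\vartheta}{2\pi}>0$$

and $\vartheta\le\pi/2$ is the angle between the inputs. Its smallest eigenvalue is at least $\mu_\infty:=\lambda_{\min}(k)$. This is positive because no two inputs are parallel [Du et al., 2019, Theorem 3.1].

### 2.2 Exploitability Descent and Linear Rules

The counterfactual values $q^c$ satisfy $\partial v/\partial\pi(a|s)=x_{\mathrm{pa}(s)}q^c(s,a)$. Given a best response $b_t$, ED moves along $\sum_s\langle\nabla_\theta\pi(\cdot|s),q^c(s,\cdot)\rangle$. This update has the form

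$$\theta_{t+1}=\theta_t+\alpha_tJ(\theta_t)^\top W(\pi_t)\,\nabla_zv(\pi_t,b_t).\tag{1}$$

A **linear rule** is a continuous assignment of an operator $W(\pi)$ on $Z$ to each fully mixed policy, such that $W\nabla_zv$ is bounded in each game. It may depend on the decision tree but not on the network. There are three main examples.

- For ED, $W$ multiplies block $s$ by $1/x_{\mathrm{pa}(s)}$.
- For the worst-case policy gradient, $W=I$.
- For neural replicator dynamics [Hennes et al., 2020] with counterfactual values against a best response, $W$ also inverts the softmax Jacobian.

Best responses in (1) are pure, with arbitrary tie-breaking. There is no weight decay except in Theorem 4.

## 3 Exploitability Descent with Function Approximation

All proofs are in Appendix A.

### 3.1 When Generalization Is Safe

For a linear model, (1) becomes

$$z_{t+1}=z_t+\alpha_tK_tW(\pi_t)\nabla_zv(\pi_t,b_t),\tag{2}$$

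with $K_t=K$. We allow $K_t$ to vary in order to cover nonlinear networks.

**Theorem 1.** *Fix a decision tree, a linear rule $W$, a kernel $K\succeq0$ and a fully mixed policy $\pi^*$.*

*(a) Suppose $u^\top KW(\pi^*)u<0$ for some $u\in Z$. Then there are a game on this tree whose unique optimal policy is $\pi^*$, and constants $\epsilon_0,c,\alpha_0,\zeta_0>0$, with the following property. Every run of (2) with $\alpha_t\le\alpha_0$ and $\|K_t-K\|\le\zeta_0$ satisfies*

$$\mathcal E(\pi_t)\ \ge\ \min\Big\{\epsilon_0,\ \mathcal E(\pi_0)+c\sum_{\tau<t}\alpha_\tau\Big\}\quad\text{for all }t.\tag{3}$$

*(b) Suppose $u^\top KW(\pi^*)u>0$ for all nonzero $u\in Z$, and let $K_t=K$. In every game on this tree whose unique optimal policy is $\pi^*$, we have $\pi_t\to\pi^*$ provided that $\pi_0$ is close enough to $\pi^*$, the steps are small enough, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.*

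In case (a), every step near the optimum *increases* exploitability. Keeping the best iterate therefore does not help.

**Corollary 1.** *Run ED with a linear model whose kernel is positive definite. If $K_{ss'}=0$ whenever $\mathrm{pa}(s)\ne\mathrm{pa}(s')$, then (b) applies at every fully mixed $\pi^*$. Otherwise (a) applies at some fully mixed $\pi^*$.*

In poker, the safe condition forbids sharing between different private hands once the player has acted.

**Corollary 2.** *Suppose two states with different parents share an action label. Then there is a game on the tree with the following property. For all $A\ge1$ and $\beta>0$, ED with a two-layer ReLU network of width $N\ge\mathrm{poly}(A,1/\beta)$ and steps at most $\alpha_0$ satisfies (3) with probability $1-\beta$, for as long as $\sum_{\tau<t}\alpha_\tau\le A$. The polynomial and the constants depend only on the game and the inputs.*

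One might try to correct the weights $W$. No correction works for all features.

**Theorem 2.** *Consider the tree with two parentless states and two actions at each. For every linear rule there are a game and a linear model with $K\succ0$ such that, from the uniform policy, $\liminf_t\mathcal E(\pi_t)>0$ for all sufficiently small steps with $\sum_t\alpha_t=\infty$.*

For ED itself, very little generalization can cause nearly the worst possible outcome.

**Theorem 3.** *For every $\delta\in(0,1/2]$ there are a game and a linear model with $\|K-I\|\le\delta$ such that ED, from the uniform policy and with any steps satisfying $\sum_t\alpha_t=\infty$, has $\liminf_t\mathcal E(\pi_t)\ge1-\delta$.*

The neural experiments of Lockhart et al. include weight decay. Let $g(\theta)$ be the ED direction in a game where the opponent never moves. For a linear model, $g(\theta)=\omega\theta$ has a solution for each $\omega>0$, by Brouwer's theorem.

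**Theorem 4.** *Finding $\theta$ with $\|g(\theta)-\omega\theta\|_\infty\le\omega$ is PPAD-hard. This holds with $H=2$, two actions per state, one-hot features shared between states, and inverse polynomial $\omega$.*

The proof shows that ED, with no opponent at all, can reproduce independent policy gradient in any two-action polymatrix game.

### 3.2 Barrier Exploitability Descent

Theorem 2 shows that a sound method must leave the class of linear rules. We take the true gradient and add a term that does not depend on the payoffs:

$$F=\mathcal E+\lambda B,\qquad B=-\sum_{\sigma\in\Sigma}\ln x_\sigma .$$

Equivalently, each $-\ln\pi(a|s)$ is weighted by the number of sequences that extend $(s,a)$, itself included.

> **Algorithm 1: Barrier Exploitability Descent (BED)**
>
> **input:** $\theta_0$, step size $\alpha$, barrier weight $\lambda$
>
> **for** $t=0,1,2,\dots$
> 1. Obtain an approximate best response $b_t$ to $\pi_t$.
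> 2. Play one episode. Record the payoff $U_t$ and the learner's last sequence $\sigma_t$.
> 3. Draw $\sigma_t'$ uniformly from $\Sigma$.
> 4. Set $\theta_{t+1}=\theta_t+\alpha\nabla_\theta\big[U_t\ln x_{\sigma_t}+\lambda d\,\ln x_{\sigma_t'}\big]$.

This is REINFORCE plus imitation of one random action sequence. It needs the learner's decision tree, but not the payoffs or chance probabilities. It keeps no buffer and no average policy.

### 3.3 Convergence Analyses

The barrier removes all bad stationary points, with no dependence on how rarely a state is reached.

**Lemma 1.** *Let $0<\lambda\le1/d$, and let $b$ be a possibly mixed best response to $\pi$. If $\|\nabla_z(v(\pi,b)-\lambda B)\|_\infty\le\lambda/2$, then $\mathcal E(\pi)\le\lambda d$ and $B\le d\ln(4/\lambda)$.*

**Case: smooth networks.** For $\mu>0$ and $\Lambda\ge1$, call a network **$(\mu,\Lambda)$-regular** on a ball if it is continuously differentiable there and

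$$\|J\|\le\Lambda,\qquad\|J(\theta)-J(\theta')\|\le\Lambda\|\theta-\theta'\|,\qquad K\succeq\mu I .$$

The kernel may couple any states, and it may change substantially during training. Full-rank linear models are regular. So is any network with bounded, Lipschitz Jacobian after adding one trainable bias per sequence, which gives $\mu=1$.

For $0<\lambda\le1/d$, set

$$G=3\sqrt H\Lambda,\quad\rho=7H\Lambda^2,\quad\nu=\frac{\mu\lambda^2}{32\rho},\quad n=\lceil6/\nu\rceil,\quad\alpha=\frac1{\rho n}.$$

Let $F_0$ be any upper bound on $F(\theta_0)$, such as $1+H\max_{s,a}\ln(1/\pi_0(a|s))$.

**Theorem 5.** *Let $T\ge n(1+2F_0/\nu)$. Suppose the network is $(\mu,\Lambda)$-regular on the ball of radius $R=\alpha G(T+1)+2G/\rho$ about $\theta_0$. Suppose each $b_t$ has conditional expected error at most $\nu/16$. Then, in every game, BED satisfies*

$$\mathbb E\,\mathcal E(\pi_T)\le40\,\lambda d\,\big(2+\ln(4/\lambda)\big)\ln n .$$

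*In particular, a choice $\lambda=\tilde\Theta(\epsilon/d)$ gives $\mathbb E\,\mathcal E(\pi_T)\le\epsilon$ with*

$$T=\tilde O\!\left(\frac{F_0\,d^4H^2\Lambda^4}{\mu^2\epsilon^4}\right).$$

The bound does not involve the size of the opponent's tree or the smallest chance probability.

**Case: ReLU networks.**

**Corollary 3.** *For a two-layer ReLU network, a width, a number of updates and an inverse response error that are all polynomial in $d,1/\mu_\infty,1/\epsilon,1/\beta$ suffice for the following. With probability $1-\beta$ over the initialization, the last iterate of BED has expected exploitability at most $\epsilon$.*

**Case: learned best responses.**

**Corollary 4.** *Suppose each player knows its own decision tree and has a network that is $(\mu,\Lambda)$-regular everywhere. Then sampled episodes alone suffice to find policies with expected NashConv at most $\epsilon$. The number of episodes is polynomial in the two tree sizes, $\Lambda$, $1/\mu$, $1/\epsilon$ and the two initial bounds $F_0$.*

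## 4 Discussion

Counterfactual values divide the true gradient by the learner's own reach probability. In a table this only rescales independent updates. With shared parameters, it lets a rarely reached state overrule an important one. The barrier protects rare states by adding to the gradient, so the update still descends a single objective.

The results have limits. The negative theorems are worst-case statements and do not contradict the reported experiments. They do not cover methods that invert the kernel or fit a tabular update by regression. Corollary 2 covers a training horizon that grows with the width.

Theorem 5 needs at least $d-|\mathcal S|$ parameters. It shows that generalization can be made harmless, but not that it saves parameters or time. Its exponent is worse than the $\epsilon^{-2}$ of tabular ED with exact values. We have not tested BED experimentally.

## 5 Conclusion

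The tabular guarantee of exploitability descent does not survive parameter sharing, even when the model can represent the optimal policy. For regular networks, a barrier on sequences gives a polynomial last-iterate guarantee from sampled play. The main remaining question is which games admit such a guarantee with far fewer parameters than information states.

# Appendices

## A Proofs

### A.1 Supporting Lemmas

**Lemma 2.** *Given a decision tree and affine functions $\ell_1,\dots,\ell_m$ on $X$, there is a game on that tree in which the opponent has pure strategies $1,\dots,m$ and $v(\pi,j)=\frac12+\kappa\ell_j(x)$ for some $\kappa>0$.*

*Proof.* Write $\ell_j(x)=\sum_{\sigma\in\Sigma\cup\{\emptyset\}}\ell_{j\sigma}x_\sigma$. The opponent secretly chooses $j$. After each sequence $\sigma$, including $\emptyset$, chance chooses uniformly between stopping and moving to each state with parent $\sigma$.

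Let $P_\sigma$ be the product of the chance probabilities on the path that stops at $\sigma$. Pay $\frac12+\kappa\ell_{j\sigma}/P_\sigma$ there, with $\kappa$ small enough to keep payoffs in $[0,1]$. The game stops at $\sigma$ with probability $P_\sigma x_\sigma$, which gives the claim. ∎

**Lemma 3.** *As functions of $z$, both $\ln x_\sigma$ and $v(\cdot,b)$ have gradient norm at most $\sqrt{2H}$. Their Hessian norms are at most $1$ and $2H+1$, respectively. In particular, $\mathcal E$ is $\sqrt{2H}$-Lipschitz in $z$.*

*Proof.* The function $\ln x_\sigma$ is a sum of at most $H$ log-softmax terms in distinct blocks. Each has gradient norm at most $\sqrt2$ and Hessian norm at most $1$.

Next, $v=\sum_\sigma c_\sigma x_\sigma$, where $c_\sigma\ge0$ and $c_\sigma x_\sigma$ is the expected payoff from episodes whose last sequence is $\sigma$. These terms sum to at most $1$. Now use

$$\nabla x_\sigma=x_\sigma\nabla\ln x_\sigma,\qquad\nabla^2x_\sigma=x_\sigma\big(\nabla\ln x_\sigma\nabla\ln x_\sigma^\top+\nabla^2\ln x_\sigma\big).\qquad∎$$

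The next lemma is a standard fact about wide networks, in the style of Du et al. [2019]. Let $K_\infty$ be the centered expected initial kernel.

**Lemma 4.** *For the ReLU network with $N\ge\mathrm{poly}(d,R,1/\zeta,1/\beta)$, the following hold together with probability $1-\beta$:*

- *all initial outputs have magnitude at most $\sqrt{2d/\beta}$;*
- *$\|K(\theta_0)-K_\infty\|\le\zeta$;*
- *$\|J(\theta)-J(\theta_0)\|\le\zeta$ whenever $\|\theta-\theta_0\|\le R$.*

*Proof.* Each output has second moment $1/2$. Each kernel entry averages $N$ independent terms of bounded variance. Chebyshev's inequality gives the first two claims, each with failure probability at most $\beta/3$.

Let $\tau=N^{-1/3}$. By Markov's inequality, with probability $1-\beta/3$ at most $3dN\tau/\beta$ pairs $(s,j)$ have $|\langle w_j,\phi_s\rangle|\le\tau$ initially. For any other pair, a change of activation requires $w_j$ to move by more than $\tau$. At most $R^2/\tau^2$ units move that far.

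The squared change of each row of $J$ is therefore at most

$$\frac{2R^2}N+\frac2N\Big(\frac{3dN\tau}\beta+\frac{R^2}{\tau^2}\Big)=O\big((R^2+d/\beta)N^{-1/3}\big).$$

Sum over the $d$ rows. Centering does not increase operator norms. ∎

### A.2 Unregularized Updates

**Proof of Theorem 1(a).** Let $z^*$ and $x^*$ correspond to $\pi^*$. The set of $h$ with $h^\top KW(\pi^*)h<0$ is open, nonempty and closed under negation. It therefore contains a basis of $Z$ together with its negatives.

For each of these vectors $h_j$, choose an affine $\ell_j$ with $\ell_j(x^*)=0$ and $\nabla_z\ell_j(x(z^*))=h_j$. This is possible because $z\mapsto x$ is a diffeomorphism. Apply Lemma 2. Then $\mathcal E=\kappa\max_j|\ell_j(x)|$, which vanishes only at $x^*$.

By continuity, there are a ball $\mathcal U$ about $z^*$ and constants $c,\zeta_0>0$ such that

$$\nabla_zv(z',j)^\top K'\,W(z)\,\nabla_zv(z,j)\le-c$$

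for all $j$, all $z,z'\in\mathcal U$ and all $\|K'-K\|\le\zeta_0$.

By compactness of $X$, we can choose $\epsilon_0$ so that $\mathcal E\le2\epsilon_0$ forces $z$ into the concentric ball of half the radius. Updates are bounded and $\mathcal E$ is Lipschitz. So we can choose $\alpha_0$ such that each step moves $z$ by less than half the radius and changes $\mathcal E$ by at most $\epsilon_0$.

If $\mathcal E(\pi_t)\le2\epsilon_0$, the mean value theorem gives $v(\pi_{t+1},b_t)\le v(\pi_t,b_t)-c\alpha_t$. Hence $\mathcal E(\pi_{t+1})\ge\mathcal E(\pi_t)+c\alpha_t$. Otherwise $\mathcal E(\pi_{t+1})\ge\epsilon_0$. Induction proves (3). ∎

**Proof of Theorem 1(b).** In sequence form, $\mathcal E$ is convex and piecewise linear with unique minimizer $x^*$. So $\mathcal E\ge c_1\|x-x^*\|$ for some $c_1>0$.

If $b$ is a possibly mixed best response at $x\neq x^*$, then

$$v(\pi^*,b)-v(\pi,b)\ge\mathcal E(\pi)\ge c_1\|x-x^*\|.$$

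Thus $h=\nabla_zv(\pi,b)$ is bounded away from zero near $z^*$. For small $\epsilon_1$, the set $\{\mathcal E\le2\epsilon_1\}$ is compact in $Z$, and $h^\top KWh\ge c>0$ throughout it except at $z^*$. Choose $\tau$ so that steps of total length $2\tau$ change $\mathcal E$ by at most $\epsilon_1$.

*Claim.* For each $\eta>0$, any run with small enough steps, of total length $t\le2\tau$, that starts at exploitability $e_0\le\epsilon_1$ ends at exploitability at most $\max(e_0-ct,0)+\eta$.

Suppose not, and take violating runs whose steps tend to zero. A subsequence of their linear interpolations converges uniformly, and their responses converge weakly. The limit is a Lipschitz curve with $\dot z=KW(z)\nabla_zv(z,b(t))$, where $b(t)$ is a mixed best response for almost every $t$.

Fix a time at which $z$ and $\mathcal E(z)$ are differentiable, and a pure best response $j$ at that time. The nonnegative function $\mathcal E-v^*+v(\cdot,j)$ vanishes there, so its derivative along the curve is zero. Averaging over $j\sim b(t)$ gives $\dot{\mathcal E}=-h^\top KWh\le-c$ whenever $z\ne z^*$. The limit curve thus satisfies the claim with $\eta=0$, a contradiction.

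Now divide the run into blocks of length between $\tau$ and $2\tau$. Take the steps small enough for $\eta=\min(c\tau/2,\epsilon_1)$. Every block then starts in $\{\mathcal E\le\epsilon_1\}$. Since $\alpha_t\to0$, we may let $\eta\to0$ over the blocks, and the claim gives $\mathcal E(\pi_t)\to0$. ∎

**Proof of Corollary 1.** ED's operator $W$ is a positive scalar on each group of states with a common parent. If $K$ is block diagonal for these groups, it commutes with $W$, so $KW\succ0$.

Otherwise take $s,s'$ with different parents, and vectors $u,u'$ supported on their blocks, with $\gamma=u^\top Ku'\ne0$. Put $a=u^\top Ku$, $a'=u'^\top Ku'$, $w=1/x_{\mathrm{pa}(s)}$ and $w'=1/x_{\mathrm{pa}(s')}$. Then

$$(u+tu')^\top KW(u+tu')=wa+t\gamma(w+w')+t^2w'a'.$$

This is negative for some $t$ whenever

$$\frac{\gamma^2}{aa'}>\frac{4ww'}{(w+w')^2}.$$

Since the parents differ, one of the two paths contains a sequence absent from the other. Send the probability of that action to zero, keeping the policy otherwise uniform. The right side then tends to zero. This argument needs only $K\succeq0$. ∎

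**Proof of Corollary 2.** Let $a$ be the shared label. Take $u=e_{sa}-e_{sa'}$ and $u'=e_{s'a}-e_{s'a''}$, where $a',a''\neq a$. Then $u^\top K_\infty u'\ge k(s,s')>0$. By the preceding proof, Theorem 1(a) applies to $K_\infty$.

Apply Lemma 4 with $R=CA$, for a large constant $C$, and with small $\zeta$. The Jacobian is bounded on this ball, so the iterates stay inside it while the steps sum to at most $A$.

The logits obey (2) with $K_t=\bar J_tJ(\theta_t)^\top$, where $\bar J_t$ is the average Jacobian along the step. For small enough $\zeta$, we have $\|K_t-K_\infty\|\le\zeta_0$. ∎

In the next three proofs, $y$ denotes the logit of action 1 minus that of action 0, and $p(y)=1/(1+e^{-y})$. The derivative $p'$ is even and decreasing in $|y|$. Kernels are written in the orthonormal coordinates $y/\sqrt2$.

**Proof of Theorem 2.** Suppose that, for some $\pi^*$ and $u$, the vector $u'=W(\pi^*)u$ is not a nonnegative multiple of $u$. Put $h=u/\|u\|-u'/\|u'\|$. Then $\langle h,u\rangle>0>\langle h,u'\rangle$. For small $\eta>0$, the kernel $K=hh^\top+\eta I$ satisfies the hypothesis of Theorem 1(a), and (3) gives the result.

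Otherwise $W(\pi)$ is always a nonnegative multiple of the identity. Let chance choose each state with probability $1/2$. Action 1 pays $1/3$ at the first state and $1$ at the second. Action 0 pays nothing. Take

$$K=\begin{pmatrix}5&-2\\-2&1\end{pmatrix}\succ0 .$$

With $g_1=p'(y_1)/6$ and $g_2=p'(y_2)/2$, each step is a nonnegative multiple of $(5g_1-2g_2,\ g_2-2g_1)$.

In the region $y_2\ge0$, $y_1+y_2\le0$, we have $3g_1\le g_2$. There $y_2$ cannot decrease and $y_1+y_2$ cannot increase. So the region is invariant, and it contains the origin. Hence $p(y_1)\le1/2$ and $\mathcal E\ge1/12$ forever. ∎

**Proof of Theorem 3.** Let $m=\lceil\delta^{-4}\rceil$. With probability $1-\delta$, the learner faces a two-action state $s_0$. Otherwise it first chooses one of $m$ actions, leading to two-action states $s_1,\dots,s_m$. At every $s_i$, including $s_0$, action 1 pays $1$ and action 0 pays $0$. Thus $v^*=1$.

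Let $K$ be the identity, except for entries $-\gamma$ between $s_0$ and each other $s_i$, where $\gamma=1/(m\delta)\le\delta/2$. Then $\|K-I\|=\gamma\sqrt m\le\delta$.

By symmetry, $y_1=\dots=y_m=:y$ throughout the run. The local ED gradients are $g_0=(1-\delta)p'(y_0)$ and $g=\delta p'(y)$. In the region $y\ge0$, $y_0\le-y$, we have $g_0+g\le p'(y)$. Therefore

$$\Delta y=2\alpha_t(g-\gamma g_0)\ge\alpha_t\delta p'(y),$$

$$\Delta(y_0+y)\le2\alpha_t(g_0+g-\gamma mg)\le0 .$$

The region is invariant and contains the origin. Since $\sum_t\alpha_t=\infty$, we get $y\to\infty$ and $y_0\to-\infty$. Finally, $v\le\delta+p(y_0)\to\delta$. ∎

**Proof of Theorem 4.** Rubinstein [2018] proved that, for some constant $\epsilon_0>0$, finding an $\epsilon_0$-Nash equilibrium is PPAD-hard in polymatrix games of degree three with two actions per player and edge payoffs in $[0,1]$.

In such a game, let $p_j$ be player $j$'s probability of action 1. Player $i$'s advantage for action 1 is

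$$u_i(p)=b_i+\sum_{j\ne i}C_{ij}p_j,\qquad|u_i|\le3 .$$

Create a parentless state $r_i$ for each player. After action 1 at $r_i$, create a state $s_{ij}$ for each neighbor $j$. Give $r_i$ the logit difference $\theta_i$, and give $s_{ij}$ the logit difference $\theta_j$. Apply Lemma 2 to the single function

$$\ell(x)=\sum_i\Big(b_i-\sum_kC_{ki}\Big)x_{r_i,1}+\sum_{i,j}C_{ij}\,x_{s_{ij},1}.$$

Here $\kappa$ can be taken inverse polynomial.

Write $p_i=p(\theta_i)$. The difference between the two counterfactual values is $\kappa(u_i(p)-\sum_kC_{ki})$ at $r_i$, and $\kappa C_{ki}$ at $s_{ki}$. Summing over the states that use $\theta_i$ gives

$$g_i(\theta)=\kappa\,p_i(1-p_i)\,u_i(p).$$

Suppose $|g_i-\omega\theta_i|\le\omega$ and $u_i\ge0$. The case $u_i\le0$ is symmetric. Then $\theta_i\ge-1$, so $p_i>1/4$. Player $i$'s regret satisfies

$$(1-p_i)u_i\le\min\{4\omega(\theta_i+1)/\kappa,\ 3e^{-\theta_i}\}.$$

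Take an integer $L\ge\ln(3/\epsilon_0)$ and set $\omega=\kappa\epsilon_0/(4L+4)$. The first bound is at most $\epsilon_0$ when $\theta_i\le L$, and the second is when $\theta_i\ge L$. Thus $p$ is an $\epsilon_0$-Nash equilibrium. ∎

### A.3 Barrier Exploitability Descent

**Proof of Lemma 1.** Let $r=\nabla_z(v(\pi,b)-\lambda B)\in Z$, and hold $r$ fixed. Because $r$ sums to zero in every block,

$$\sum_\sigma r_\sigma\ln x_\sigma(z')=\langle r,z'\rangle\qquad\text{for all }z'\in Z.$$

So $v(\cdot,b)+\sum_\sigma(\lambda-r_\sigma)\ln x_\sigma$ has zero gradient at the current logits. Its derivative in every direction tangent to $X$ is then zero as well.

Take the direction $x'-x$, where $x'$ is the sequence form of any policy $\pi'$. Using $\sum_\sigma r_\sigma=0$, we obtain

$$v(\pi',b)-v(\pi,b)=\lambda d-\sum_\sigma(\lambda-r_\sigma)\frac{x'_\sigma}{x_\sigma}\le\lambda d-\frac\lambda2\sum_\sigma\frac{x'_\sigma}{x_\sigma}.$$

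For an optimal $\pi'$, the left side is at least $\mathcal E(\pi)$. This proves the first claim.

For the second, choose for each $\sigma$ a pure strategy that plays $\sigma$, and let $x'$ be the average of these $d$ strategies. Then $x'_\sigma\ge1/d$, and the left side is at least $-1$. Hence $\frac1d\sum_\sigma1/x_\sigma\le4/\lambda$. Jensen's inequality gives $B\le d\ln(4/\lambda)$. ∎

**Proof of Theorem 5.** The proof combines Lemma 1 with three known tools: the Moreau envelope [Davis and Drusvyatskiy, 2019; Jin et al., 2020], an exponential drift bound [Hajek, 1982], and suffix averaging [Shamir and Zhang, 2013].

*Step 1: one update.* Let $f_b=v^*-v(\cdot,b)+\lambda B$, so that $F=\max_bf_b\ge0$. By Lemma 3 and $\lambda d\le1$,

$$\|\nabla_zf_b\|\le3\sqrt H,\qquad\|\nabla_z^2f_b\|\le4H.$$

As a function of $\theta$ on the ball, $f_b$ is therefore $G$-Lipschitz with a $\rho$-Lipschitz gradient.

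Write the update as $\theta_{t+1}=\theta_t-\alpha g_t$. Then $\|g_t\|\le G$, and the mean of $g_t$ given $\theta_t$ and $b_t$ is $\nabla f_{b_t}(\theta_t)$. The gap $F(\theta_t)-f_{b_t}(\theta_t)$ is the error of $b_t$.

Let $\mathbb E_t$ condition on the history before round $t$. For every $\theta'$ in the ball determined by that history,

$$\mathbb E_t\langle g_t,\theta'-\theta_t\rangle\le F(\theta')-F(\theta_t)+\frac\rho2\|\theta'-\theta_t\|^2+\frac\nu8.\tag{4}$$

From now on we use only (4) and $\|g_t\|\le G$ about the updates. The parameter choices give

$$\alpha G^2\le\nu/4,\qquad\rho\alpha=1/n,\qquad\nu\le\lambda^2/224 .$$

*Step 2: the envelope.* Let $\hat\theta_t$ minimize $F(\theta')+\rho\|\theta'-\theta_t\|^2$ over the ball, and let $M_t$ be the minimum value. Put $D_t=\|\hat\theta_t-\theta_t\|$.

Since $M_t\le F(\theta_t)$, we have $D_t\le G/\rho$, so $\hat\theta_t$ is an interior point. The function $F$ is a maximum of finitely many smooth functions. Optimality therefore gives

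$$2\rho(\theta_t-\hat\theta_t)=J(\hat\theta_t)^\top\nabla_zf_b$$

for some mixed best response $b$ at $\hat\theta_t$.

If $\rho D_t^2<2\nu$, this vector has norm less than $\sqrt\mu\lambda/2$. Since $K\succeq\mu I$, it follows that $\|\nabla_zf_b\|<\lambda/2$. Lemma 1 then gives

$$\rho D_t^2<2\nu\quad\Longrightarrow\quad M_t\le\bar M:=\lambda d\big(1+\ln(4/\lambda)\big)+2\nu.\tag{5}$$

*Step 3: drift.* Put $\xi=\langle g_t,\hat\theta_t-\theta_t\rangle$. Using $\hat\theta_t$ as a candidate at time $t+1$ gives

$$M_{t+1}\le M_t+2\rho\alpha\xi+\rho\alpha^2G^2 .$$

We have $|\xi|\le GD_t$. By (4) and $M_t\le F(\theta_t)$, we also have $\mathbb E_t\xi\le-\rho D_t^2/2+\nu/8$. With $\eta=1/(4\alpha G^2)$, Hoeffding's lemma yields

$$\mathbb E_te^{\eta M_{t+1}}\le\exp\Big(\eta M_t-\frac{\eta\rho\alpha}2\big(\rho D_t^2-\nu\big)\Big).$$

Let $\chi=\eta\rho\alpha\nu/2=7\nu/72<1$. Splitting into cases according to (5),

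$$\mathbb E\,e^{\eta M_{t+1}}\le e^{-\chi}\,\mathbb E\,e^{\eta M_t}+e^{\eta\bar M+\chi}.$$

For $t\ge\eta F_0/\chi=2nF_0/\nu$, iterating this gives $\mathbb E\,e^{\eta M_t}\le(7/\chi)e^{\eta\bar M}$. Jensen's inequality and $1/\eta\le\nu$ then give

$$\mathbb E M_t\le\bar M+\nu\ln(72/\nu)\le m:=\lambda d\big(2+\ln(4/\lambda)\big).\tag{6}$$

The last inequality uses $\nu(2+\ln(72/\nu))\le\sqrt\nu\le\lambda$, which holds because $\nu\le\lambda^2/224$ and $\lambda\le1/2$.

*Step 4: the last $n$ iterates.* Let $t_0=T-n+1$, so that (6) applies at $t_0$. Define

$$\Phi_t=\mathbb EF(\theta_t),\qquad Y_t=\rho\,\mathbb E\|\theta_t-\hat\theta_{t_0}\|^2 .$$

By (6), $Y_{t_0}\le m$ and $\mathbb EF(\hat\theta_{t_0})\le m$. Expand the square and apply (4) with $\theta'=\hat\theta_{t_0}$. Since $\nu\le m$,

$$Y_{t+1}\le(1+1/n)Y_t+(3m-2\Phi_t)/n.\tag{7}$$

Dropping $\Phi_t\ge0$ shows that $Y_t+3m\le4em$ throughout the window. So $Y_t\le8m$.

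Let $A_j$ be the average of the last $j$ values $\Phi_{T-j+1},\dots,\Phi_T$. Summing (7) over the window and using $Y_{T+1}\ge0$ gives $A_n\le6m$. Moreover, $\rho\,\mathbb E\|\theta_t-\theta_\tau\|^2\le32m$ for all $t,\tau$ in the window.

*Step 5: the last iterate.* Fix $2\le j\le n$ and let $\tau=T-j+1$. Expand $\|\theta_{t+1}-\theta_\tau\|^2$, apply (4) with $\theta'=\theta_\tau$, and sum over $t=\tau,\dots,T$. This gives

$$A_j-\Phi_\tau\le16m+\nu/8+\alpha G^2/2\le17m .$$

Since $(j-1)A_{j-1}=jA_j-\Phi_\tau$, we obtain $A_{j-1}\le A_j+17m/(j-1)$. Therefore

$$\mathbb E\,\mathcal E(\pi_T)\le A_1\le6m+17m(1+\ln n)\le40m\ln n .$$

The iteration bound follows from $T=O(F_0/\nu^2)$. ∎

**Proof of Corollary 3.** Choose the parameters of Theorem 5 for accuracy $\epsilon/2$, with $\mu=\mu_\infty/2$ and $\Lambda=2\sqrt d$. Take $F_0$ from the output bound in Lemma 4. None of these choices, nor the resulting radius $R$, depends on the width.

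Apply Lemma 4 with a small $\zeta$. Since $k(s,s)=1$, we have $\|K_\infty\|\le d$. So $\|J\|\le\Lambda$ on the ball, and the linear model

$$z^{\rm lin}(\theta)=z(\theta_0)+J(\theta_0)(\theta-\theta_0)$$

is $(\mu,\Lambda)$-regular. On the ball, its logits differ from the true ones by at most $\zeta R$.

Define $F$ using $z^{\rm lin}$. The actual updates still have $\|g_t\|\le G$. By Lemma 3, passing to the linear model increases the response error by at most $2\sqrt{2H}\zeta R$. It changes $\nabla_\theta f_b$ by at most $3\sqrt H\zeta+4H\Lambda\zeta R$.

For a suitable inverse polynomial $\zeta$, the first error plus $2R$ times the second is at most $\nu/16$. Then (4) holds, and Steps 2–5 apply. The exploitabilities of the two models differ by at most $\sqrt{2H}\zeta R$, which we also make at most $\epsilon/2$. ∎

**Proof of Corollary 4.** Freeze $\pi_t$ and regard it as part of chance. The opponent then faces a game with payoff $1-U$ and no adversary. Its exploitability in that game equals its response error.

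By Theorem 5, BED run from the opponent's initial parameters reduces the expected error to $\nu/16$ in polynomially many episodes. Use the resulting policy as $b_t$. Run the outer algorithm once for each player, to accuracy $\epsilon/2$, and add the two exploitabilities. ∎
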